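\documentclass[preprint]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\newtheorem*{thmIII}{Theorem III}
\newtheorem*{thmIV}{Theorem IV}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ax}{\mathbb{A}}
\newcommand{\Tx}{\mathbb{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{ran}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Th}{Th}

\begin{document}

\begin{frontmatter}

\title{Three-point {\L}ukasiewicz axioms for triangular bases of continuous fuzzy sets in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
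Codara, D'Antona and Marra proved that \luk{} logic singles out the pseudo-triangular bases among separating families of continuous fuzzy sets on $[0,1]$. We axiomatise the triangular bases themselves, on $[0,1]^m$ for every $m$, with no separation hypothesis. Our formul\ae\ speak of the membership degrees and the coordinates of three points. A family of $n$ continuous fuzzy sets satisfies $4m+2$ explicit such formul\ae\ precisely when its non-zero members are the hat functions of a triangulation. For $n\geq 2^m+2$, no conditions on two points achieve this, in any logic. The axioms are also stable: an $N$-Lipschitz family, $N\geq1$, that satisfies them to degree $1-\varepsilon$, with $N^2\varepsilon$ small, lies within $O(N^2\varepsilon)$ of a triangular basis, all constants depending on $m$ only. Along the way we characterise triangular and pseudo-triangular bases by elementary properties in every dimension.
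\end{abstract}

\begin{keyword}
\luk{} logic \sep Fuzzy sets \sep Triangular bases \sep Schauder bases \sep Axiomatisations \sep Stability.

\MSC[2020] 03B50 \sep 03B52 \sep 39B82
\end{keyword}

\end{frontmatter}
\tableofcontents

\section{Prologue.}\label{s:intro}

Let $m,n\geq 1$ be integers, and let $Q=[0,1]^m$. A \emph{fuzzy set} will be a continuous function $f\colon Q\to[0,1]$, and
\[
P=(f_1,\ldots,f_n)
\]
will be a family of fuzzy sets. A point of $Q$ may be pictured as the normalised readings of $m$ instruments, such as a thermometer and a hygrometer. Then $f_i$ gives the truth value of a proposition $X_i$ such as ``The air is warm and damp''. The formul\ae\ of a many-valued logic that come out true at every reading form a theory,
\begin{equation}\tag{*}\label{t:theta}
\Theta_P=\{\varphi(X_1,\ldots,X_n)\mid \varphi(f_1(x),\ldots,f_n(x))=1\text{ for all }x\in Q\}.
\end{equation}
How much of the shape of $P$ can be put into formul\ae?

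Codara, D'Antona and Marra studied this question first for Ruspini partitions in G\"odel logic \cite{ijar}, and then for triangular bases in \luk{} logic \cite{source}. A \emph{triangular basis} consists of the piecewise linear hat functions of a triangulation of $Q$. A \emph{pseudo-triangular basis} has a similar pattern of overlaps, but its members may be curved. The main result of \cite{source}, Theorem II there, concerns $m=1$. It says that $P$ is a pseudo-triangular basis exactly when $P$ separates points and $\Theta_P$ is generated by a certain finite set of axioms.

That theorem leaves three things out. It does not reach triangular bases, because $\Theta_P$ is unchanged when $P$ is composed with a homeomorphism of $Q$. It treats separation as a hypothesis outside the logic. And it deals with a single instrument. For $m>1$, the authors point out that the algebraic theory of abstract Schauder bases \cite{tams,tams2,mundici} yields an analogue for pseudo-triangular bases, and they record that no elementary characterisation like their one-dimensional Theorem I was known \cite[Section 7]{source}.

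\smallskip
We deal with all three points. Theorem I of Section \ref{s:char} gives elementary characterisations of both kinds of bases, for every $m$. We then keep \luk{} logic, but read $P$ at three points at once, with propositional variables for their coordinates. This gives a theory $\Theta^3_P$ extending $\Theta_P$. Theorem II of Section \ref{s:axiom} contains the theorem of \cite{source}, and provides a set $\Tx$ of $4m+2$ formul\ae\ such that, zero members of $P$ being disregarded,
\[
P\text{ is a triangular basis}\quad\Longleftrightarrow\quad\Tx\subseteq\Theta^3_P.
\]
Nothing is assumed of $P$ beyond continuity. The set $\Tx$ depends only on $m$ and $n$, so the same axioms serve for all triangulations, whatever their combinatorial type and their real vertices.

The richer reading of $P$ is needed. Theorem III of Section \ref{s:two} shows that for $n\geq 2^m+2$ no conditions on pairs of points characterise triangular bases, and that the coordinates cannot be left out. Finally, in a many-valued logic axioms may be almost true. Theorem IV of Section \ref{s:graded} shows that, for families with a given Lipschitz constant, a small failure of $\Tx$ is proportional to the distance from the triangular bases, up to factors independent of $n$. Section \ref{s:further} compares these results with related work.

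\section{Properties of fuzzy sets of several variables.}\label{s:properties}

We write $|x|$ for the maximum norm on $\R^m$, and $\|a\|=\sum_i|a_i|$ for $a\in\R^n$. Inequalities between vectors, and the positive part $a^+$, are taken entry by entry. The \emph{support} of $a$ is $\supp a=\{i\mid a_i\neq0\}$. We let $\U$ be the set of the $2m$ affine functions $x\mapsto x_l$ and $x\mapsto 1-x_l$ on $Q$. A point lies on the boundary $\partial Q$ just when some $u\in\U$ vanishes at it. The family $P$ is encoded by the map
\[
T_P\colon Q\to[0,1]^n,\qquad T_P(x)=(f_1(x),\ldots,f_n(x)),
\]
written $T$ when $P$ is understood.

The family $P$ is a \emph{Ruspini partition} \cite{ruspini} if $\|T(x)\|=1$ for all $x$. It is \emph{$k$-overlapping} on a subset of $Q$ if at most $k$ of its members are non-zero at each point of that subset. A fuzzy set is \emph{strongly normal} if it takes the value $1$ at exactly one point. We call $P$ \emph{separating}\footnote{This is the sense in which separation is used in the proofs of \cite{source}.} if $T$ is injective, and \emph{locally separating} if each point of $Q$ has a neighbourhood in $Q$ on which $T$ is injective. Two further properties will be needed.

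\begin{defn}
A Ruspini partition is \emph{tight} if it is $(m+1)$-overlapping on $Q$ and $m$-overlapping on $\partial Q$. A family $P$ \emph{reflects midpoints} if, for all $x,y,z\in Q$,
\[
T(x)+T(y)=2T(z)\quad\text{implies}\quad x+y=2z.
\]
\end{defn}

Taking $x=y$, we see that a family which reflects midpoints is separating.

Let $e_1,\ldots,e_n$ be the standard basis of $\R^n$. For non-empty $\sigma\subseteq\{1,\ldots,n\}$, let $\Delta_\sigma$ be the convex hull of $\{e_i\mid i\in\sigma\}$, and let $\Delta_\sigma^\circ$ be its relative interior. A \emph{complex} is a non-empty collection $K$ of such sets $\sigma$, closed under non-empty subsets. Its \emph{simplices} are the $\Delta_\sigma$ with $\sigma\in K$, and $|K|$ is their union.

\begin{defn}\label{d:basis}
The family $P$ is a \emph{pseudo-triangular basis} if $T$ is a homeomorphism of $Q$ onto $|K|$ for some complex $K$. It is a \emph{triangular basis} if, in addition, $T^{-1}$ is affine on each simplex of $K$.
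\end{defn}

We allow a basis to carry members that vanish identically. This is harmless, for $f_i=0$ is equivalent to $\neg X_i\in\Theta_P$. Apart from such members, a triangular basis is the family of hat functions of a triangulation of $Q$ with vertices $v_i=T^{-1}(e_i)$, as in \cite[Section 7]{source}. In particular it satisfies
\begin{equation}\label{eq:precision}
x=\sum_i f_i(x)\,v_i\qquad(x\in Q),
\end{equation}
where the sum runs over the non-zero members. When $m=1$, the complex $K$ must be a path, and by \cite[Theorem I]{source} both notions agree with those of that paper.

\section{Characterisation of triangular and pseudo-triangular bases.}\label{s:char}

We rely on two classical theorems. \emph{Invariance of domain} states that a continuous, locally injective map from an open subset of $\R^m$ to $\R^m$ is open \cite[\S4]{deimling}. \emph{Lebesgue's covering theorem} states that if finitely many closed sets cover an $m$-cube, and none of them meets two opposite facets, then some point lies in at least $m+1$ of them \cite[Chapter IV]{hw}. The latter has a well-known consequence.

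\begin{lem}\label{l:lebesgue}
A continuous map from an $m$-cube to a compact polyhedron of dimension less than $m$ takes the same value at two points on opposite facets.
\end{lem}
\begin{proof}
Otherwise there is $\delta>0$ such that the images of any two opposite facets are more than $\delta$ apart. The polyhedron has a finite cover by closed sets of diameter less than $\delta$ in which no point lies in more than $m$ sets. The preimages of these sets contradict Lebesgue's theorem.
\end{proof}

\begin{lem}\label{l:sheets}
Let $P$ be a locally separating, tight Ruspini partition. For each set $\sigma$ of $m+1$ indices put $\Omega_\sigma=T^{-1}(\Delta_\sigma^\circ)$. Then the union of the $\Omega_\sigma$ is dense in $Q$. If $\Omega_\sigma\neq\emptyset$, then $T\colon\Omega_\sigma\to\Delta_\sigma^\circ$ is a surjective covering map with finitely many sheets.
\end{lem}
\begin{proof}
If the union were not dense, $T$ would map some small cube injectively into the union of the simplices of dimension at most $m-1$. This is excluded by Lemma \ref{l:lebesgue}.

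By tightness, $\Omega_\sigma=\{x\in Q\mid f_i(x)>0\text{ for all }i\in\sigma\}$, and this set misses $\partial Q$. So it is open in $\R^m$, and $T\colon\Omega_\sigma\to\Delta^\circ_\sigma$ is a local homeomorphism by invariance of domain. This map is proper, since the preimage of a compact subset of $\Delta_\sigma^\circ$ is closed in $Q$. A proper local homeomorphism from a non-empty manifold to a connected manifold is a surjective finite covering.
\end{proof}

The next lemma is a simple case of the stability of Jensen's equation; see \cite{hu,kominek,laczkovich} for results of this kind. Only $\theta=0$ is needed in this section.

\begin{lem}\label{l:jensen}
Let $K$ be a complex whose simplices have dimension at most $m$, and let $s\colon|K|\to\R^m$ be bounded. Suppose that
\[
\bigl|s(a)+s(b)-2s\bigl(\tfrac{a+b}{2}\bigr)\bigr|\leq\theta
\]
whenever $a$ and $b$ lie in a common simplex. Then $|s(a)-\sum_{i\in\supp a}a_is(e_i)|\leq m\theta$ for all $a\in|K|$.
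\end{lem}
\begin{proof}
The bounded function $h(a)=s(a)-\sum_{i\in\supp a}a_is(e_i)$ satisfies the same hypothesis as $s$. Let $M_k$ be the supremum of $|h|$ over the points of $|K|$ with at most $k+1$ non-zero entries, so that $M_0=0$. Let $c\in|K|$ have exactly $k+1\geq2$ non-zero entries, and choose $i\neq j$ with $0<c_i\leq c_j$. The points $c\pm c_i(e_j-e_i)$ lie in $\Delta_{\supp c}$ and have midpoint $c$, and one of them has at most $k$ non-zero entries. Hence $2|h(c)|\leq M_{k-1}+M_k+\theta$. The same bound is trivial if $c$ has fewer non-zero entries. Thus $M_k\leq M_{k-1}+\theta$, and $M_m\leq m\theta$.
\end{proof}

\begin{thmI}
Let $P$ be a family of continuous fuzzy sets on $[0,1]^m$.

\smallskip\noindent\textup{(A)} These three conditions are equivalent.
\begin{enumerate}
\item[i\textup{)}] $P$ is a pseudo-triangular basis.
\item[ii\textup{)}] $P$ is a locally separating, tight Ruspini partition whose non-zero members are strongly normal.
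\item[iii\textup{)}] $P$ is a separating, tight Ruspini partition.
\end{enumerate}
\textup{(B)} $P$ is a triangular basis if, and only if, it is a tight Ruspini partition that reflects midpoints.
\end{thmI}

\begin{proof}
(A) \textit{i}) $\Rightarrow$ \textit{ii}). Let $T$ be a homeomorphism onto $|K|$. Then $P$ is a separating Ruspini partition. If $f_i\neq0$, then $e_i\in|K|$, and $f_i$ equals $1$ exactly at $T^{-1}(e_i)$. By invariance of domain no simplex of dimension greater than $m$ embeds in $\R^m$, so $P$ is $(m+1)$-overlapping. If $\sigma\in K$ has $m+1$ elements, the same theorem shows that $T^{-1}(\Delta^\circ_\sigma)$ is open in $\R^m$. This set therefore misses $\partial Q$, and $P$ is tight.

\medskip
\textit{ii}) $\Rightarrow$ \textit{iii}). The fibres of $T$ are compact and discrete, hence finite. Since $\Delta_\sigma^\circ$ is convex, each covering in Lemma \ref{l:sheets} is trivial. So $\Omega_\sigma$ is the union of the images of finitely many continuous maps $s\colon\Delta_\sigma^\circ\to Q$ with $T(s(a))=a$, which we call sections.

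Each section extends continuously to $\Delta_\sigma$. To see this, fix $a\in\Delta_\sigma$, and for $r>0$ let $C_r$ be the closure of $\{s(b)\mid b\in\Delta_\sigma^\circ,\ \|b-a\|<r\}$. The sets $C_r$ are nested, non-empty, compact and connected, so their intersection is non-empty and connected. It lies in the finite set $T^{-1}(a)$, and is therefore a single point. By compactness, $s(b)$ tends to this point as $b\to a$. These limits define a continuous extension, which still satisfies $T(s(a))=a$. The images of the finitely many extended sections are compact and have dense union, so they cover $Q$.

Now let $T(x)=T(y)=a$. Then $x=s(a)$ and $y=s'(a)$ for extended sections $s,s'$ whose domains contain $a$. Choose $i\in\supp a$. The segment $J$ from $a$ to $e_i$ lies in both domains. The set $\{b\in J\mid s(b)=s'(b)\}$ is closed. It is open in $J$ because $T$ is locally injective, and it contains $e_i$ because $f_i$ is strongly normal. So it is all of $J$, and $x=y$.

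\medskip
\textit{iii}) $\Rightarrow$ \textit{i}). Let $K$ consist of the non-empty subsets of those $\sigma$ for which $\Omega_\sigma\neq\emptyset$. By Lemma \ref{l:sheets}, $T$ maps a dense subset of $Q$ onto a dense subset of $|K|$. As $Q$ is compact and $T$ is injective, $T$ is a homeomorphism onto $|K|$.

\medskip
(B) A triangular basis is a tight Ruspini partition by (A), and it reflects midpoints by (\ref{eq:precision}). Conversely, a tight Ruspini partition that reflects midpoints is separating, so by (A) the map $T$ has an inverse $s\colon|K|\to Q$. If $a$ and $b$ lie in a common simplex, reflection of midpoints gives $s(a)+s(b)=2s(\frac{a+b}{2})$. By Lemma \ref{l:jensen} with $\theta=0$, the map $s$ is affine on each simplex.
\end{proof}

\section{{\it Intermezzo}: what we need from \luk{} logic.}\label{s:luk}

Our reference is \cite{cdm}. Formul\ae\ are built from variables by means of $\bot$, $\neg$ and $\to$. These are interpreted in $[0,1]$ by $0$, by $\neg p=1-p$, and by $p\to q=1-(p-q)^+$. The following connectives are definable:
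\begin{align*}
p\vee q&=\max\{p,q\}, & p\oplus q&=\min\{1,p+q\},\\
p\odot q&=(p+q-1)^+, & p\ominus q&=(p-q)^+.
\end{align*}
An empty $\oplus$-sum is $\bot$. Let $S$ be a set of formul\ae\ in $X_1,\ldots,X_n$. Its \emph{$1$-set} consists of the points of $[0,1]^n$ at which all members of $S$ take the value $1$, and $S^\vdash$ is its deductive closure in these variables. For $R\subseteq[0,1]^n$, we write $\Th(R)$ for the set of formul\ae\ that take the value $1$ throughout $R$. By soundness, $\Th(R)$ is deductively closed.

The theorem of Hay and W\'ojcicki \cite[4.6.7]{cdm} says that $S^\vdash=\Th(R)$ if $S$ is finite with $1$-set $R$. McNaughton's theorem \cite[9.1.5]{cdm} says that every continuous function $[0,1]^n\to[0,1]$ with finitely many affine pieces, each having integer coefficients, is the truth function of a formula. We recall a standard consequence.

\begin{lem}\label{l:closed}
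Let $S$ be finite, and let $R\subseteq[0,1]^n$ be closed. Then $\Th(R)=S^\vdash$ if, and only if, $R$ is the $1$-set of $S$.
\end{lem}
\begin{proof}
By the theorem of Hay and W\'ojcicki, it is enough to show that distinct closed sets have distinct theories. Let $a\in[0,1]^n\setminus R$. Choose integers $q>0$ and $r_i<s_i$ such that the box $\prod_i(r_i/q,s_i/q)$ contains $a$ and misses $R$. The function
\[
b\mapsto\min\bigl\{1,\ \min_i(qb_i-r_i)^+,\ \min_i(s_i-qb_i)^+\bigr\}
\]
is the truth function of some $\varphi$. Then $\neg\varphi$ belongs to $\Th(R)$, and its value at $a$ is less than $1$.
\end{proof}

\section{From one point to three: theories induced by fuzzy sets.}\label{s:theory}

The theory in (\ref{t:theta}) is $\Theta_P=\Th(\range T)$. The restriction of $P$ to the boundary has its own theory, $\Theta_{\partial P}=\Th(T(\partial Q))$. To compare three readings we use the $3(n+m)$ variables
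\[
X_i,\ Y_i,\ Z_i\quad(1\leq i\leq n),\qquad U_l,\ V_l,\ W_l\quad(1\leq l\leq m).
\]

\begin{defn}
The assignment \emph{realised by $P$ at} $(x,y,z)\in Q^3$ is
\begin{align*}
X_i&\mapsto f_i(x), & Y_i&\mapsto f_i(y), & Z_i&\mapsto f_i(z),\\
U_l&\mapsto x_l, & V_l&\mapsto y_l, & W_l&\mapsto z_l.
\end{align*}
The \emph{three-point theory} $\Theta^3_P$ consists of the formul\ae\ in these variables that take the value $1$ under every assignment realised by $P$.
\end{defn}

Thus $U_l$ may be read as ``On the first occasion, the reading of instrument $l$ is high''. By soundness $\Theta_P^3$ is deductively closed. Its formul\ae\ in $X_1,\ldots,X_n$ alone make up $\Theta_P$.

\section{How to axiomatise a triangular basis exactly.}\label{s:axiom}

For a complex $K$, put $\Ax_K=\{\kappa,\omega_K\}$, where
\[
\kappa=\neg\bigoplus_{k=2}^n\bigl((X_1\oplus\cdots\oplus X_{k-1})\odot X_k\bigr),\qquad
\omega_K=\bigvee_{\sigma\in K}\ \bigoplus_{i\in\sigma}X_i.
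\]
We write $\Ax_k$ for $\Ax_K$ when $K$ consists of all non-empty sets of at most $k$ indices. Next, abbreviate
\[
D(A,B,C)=\bigl((A\ominus C)\oplus(B\ominus C)\bigr)\ominus\bigl((C\ominus A)\oplus(C\ominus B)\bigr).
\]
For $u\in\U$, let $U_u$ be $U_l$ if $u(x)=x_l$, and $\neg U_l$ if $u(x)=1-x_l$. Define $V_u$ and $W_u$ likewise, and put
\begin{align*}
\alpha_u&\,=\,D(U_u,V_u,W_u)\to\bigoplus_{i=1}^nD(X_i,Y_i,Z_i),\\
\beta_u&\,=\,\bigl((U_u\ominus W_u)\ominus W_u\bigr)\to\bigoplus_{i=1}^n\bigl((X_i\ominus Z_i)\ominus Z_i\bigr).
\end{align*}
Our axioms are the $4m+2$ formul\ae\ in
\[
\Tx=\Ax_{m+1}\cup\{\alpha_u,\beta_u\mid u\in\U\}.
\]
The \emph{defect} $\df(P)$ is the least $\varepsilon\geq0$ such that every formula of $\Tx$ has value at least $1-\varepsilon$ under every assignment realised by $P$. So $\Tx\subseteq\Theta^3_P$ means that $\df(P)=0$.

\begin{lem}\label{l:meaning}
The $1$-set of $\Ax_K$ is $|K|$. For $0\leq\varepsilon<1$, we have $\df(P)\leq\varepsilon$ if, and only if, the following hold for all $x,y,z\in Q$ and $u\in\U$:
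\begin{gather}
\|T(x)\|\leq1+\varepsilon,\tag{T1}\\
\sum_{i\in\sigma}f_i(x)\geq1-\varepsilon\ \text{ for some set $\sigma$ of at most $m+1$ indices},\tag{T2}\\
\min\{1,\,u(x)+u(y)-2u(z)\}\leq\bigl\|\bigl(T(x)+T(y)-2T(z)\bigr)^+\bigr\|+\varepsilon,\tag{T3}\\
u(x)-2u(z)\leq\bigl\|\bigl(T(x)-2T(z)\bigr)^+\bigr\|+\varepsilon.\tag{T4}
\end{gather}
\end{lem}
\begin{proof}
Let $a\in[0,1]^n$ and $s_k=\min\{1,a_1+\cdots+a_k\}$. The identity $(p\oplus q)+(p\odot q)=p+q$ gives $s_{k-1}\odot a_k=s_{k-1}+a_k-s_k$. Summing, we get
\[
\sum_{k=2}^n(s_{k-1}\odot a_k)=\|a\|-s_n=(\|a\|-1)^+.
\]
So the value of $\kappa$ at $a$ is $1-\min\{1,(\|a\|-1)^+\}$. The value of $\omega_K$ is $\min\{1,\max_{\sigma\in K}\sum_{i\in\sigma}a_i\}$. This proves the first assertion, and accounts for (T1) and (T2).

The value of $D$ at $(p,q,r)$ is $\min\{1,(p+q-2r)^+\}$, as one checks according to whether both, one or neither of $p,q$ is at least $r$. Also $(p\ominus r)\ominus r=(p-2r)^+$. An implication has value at least $1-\varepsilon$ just when its antecedent exceeds its consequent by at most $\varepsilon$. Since the antecedent is at most $1$, the truncation of the consequent at $1$ does not affect this condition. Hence $\alpha_u$ and $\beta_u$ yield (T3) and (T4).
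\end{proof}

\begin{thmII}
Let $P$ be a family of continuous fuzzy sets on $[0,1]^m$.

\smallskip\noindent\textup{(A)} These three conditions are equivalent.
\begin{enumerate}
\item[i\textup{)}] $P$ is a pseudo-triangular basis.
\item[ii\textup{)}] $P$ is separating, and $\Theta_P=\Ax_K^\vdash$ for some complex $K$.
\item[iii\textup{)}] $P$ is separating, $\Ax_{m+1}\subseteq\Theta_P$, and $\Ax_m\subseteq\Theta_{\partial P}$.
\end{enumerate}
\textup{(B)} $P$ is a triangular basis if, and only if, $\Tx\subseteq\Theta^3_P$.
\end{thmII}

\begin{proof}
(A) The range of $T$ is compact. By Lemmas \ref{l:closed} and \ref{l:meaning}, condition \textit{ii}) says that $T$ is injective with range $|K|$, which is \textit{i}). By Lemma \ref{l:meaning}, the two inclusions in \textit{iii}) say that $P$ is a tight Ruspini partition. So \textit{iii}) is equivalent to \textit{i}) by Theorem I(A).

\medskip
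(B) Let $P$ be a triangular basis. Then (T1) and (T2) hold with $\varepsilon=0$. Each $u\in\U$ is affine, so (\ref{eq:precision}) gives $u(x)=\sum_if_i(x)u(v_i)$. As $0\leq u(v_i)\leq1$, we obtain
\begin{align*}
u(x)+u(y)-2u(z)&=\sum_i\bigl(f_i(x)+f_i(y)-2f_i(z)\bigr)u(v_i)\\
&\leq\bigl\|\bigl(T(x)+T(y)-2T(z)\bigr)^+\bigr\|.
\end{align*}
This gives (T3) with $\varepsilon=0$. The same computation without the terms in $y$ gives (T4). Hence $\Tx\subseteq\Theta_P^3$.

Conversely, assume (T1)--(T4) with $\varepsilon=0$. By (T1) and (T2), $P$ is an $(m+1)$-overlapping Ruspini partition. If $T(x)+T(y)=2T(z)$, then (T3) gives $u(x)+u(y)\leq2u(z)$ for every $u\in\U$. Since $1-u\in\U$ as well, equality holds, and $P$ reflects midpoints.

It remains to prove that $P$ is $m$-overlapping on $\partial Q$. Suppose that $u(z)=0$ and that $T(z)$ has $m+1$ non-zero entries. For all $x\in Q$ near $z$, the corresponding entries of $T(x)$ are positive and at most twice those of $T(z)$. All other entries of $T(x)$ vanish, because $P$ is $(m+1)$-overlapping. Thus $T(x)\leq2T(z)$, and (T4) gives $u(x)\leq0$. This is absurd, since $u$ is positive at points of $Q$ arbitrarily near $z$. So $P$ is tight, and it is a triangular basis by Theorem I(B).
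\end{proof}

\begin{rem}
Let $m=1$, and let $K$ be the path $1,2,\ldots,n$. Then $\Ax_K$ has the same $1$-set as the axioms of \cite{source}, and the equivalence of \textit{i}) and \textit{ii}) is the main theorem of that paper. Its extension to $m>1$ is routine, and was foreseen there. What is added here is condition \textit{iii}) and, above all, part (B). In both, one only checks that finitely many fixed formul\ae\ hold, and the complex is produced by the proof.
\end{rem}

\begin{rem}
Continuity cannot be dropped from (B), whichever formul\ae\ are used. The connectives are continuous, so formul\ae\ that hold for all triangular bases hold for their pointwise limits. The bases on $[0,1]$ with nodes $0,\frac12,\frac12+\frac1k,1$ converge pointwise to a family of functions with a jump at $\frac12$.
\end{rem}

\section{Why two points are not enough.}\label{s:two}

The next result is independent of the logic. It produces a non-triangular family that passes for a triangular basis whenever only two points are inspected.

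\begin{thmIII}
Let $m\geq1$ and $n\geq2^m+2$. There is a piecewise linear pseudo-triangular basis $P$ on $[0,1]^m$, with $n$ non-zero members, which has the following properties.
\begin{enumerate}
\item[i\textup{)}] $P$ is not a triangular basis.
\item[ii\textup{)}] For all $x,y\in Q$ there is a triangular basis $H$, with $n$ non-zero members, such that $T_H(x)=T_P(x)$ and $T_H(y)=T_P(y)$.
\item[iii\textup{)}] $\range T_P=\range T_H$ for some triangular basis $H$.
\end{enumerate}
\end{thmIII}

\begin{proof}
Triangulate $Q$ by the $m!$ simplices on which the coordinates appear in a fixed order. The vertices are the $2^m$ corners of $Q$, and the segment $E$ from $0$ to $w=(1,0,\ldots,0)$ is an edge. Put $r=n-2^m\geq2$. Given $t=(t_1,\ldots,t_r)$ with $0<t_1<\cdots<t_r<1$, cut $E$ at the points $t_jw$. Cut each simplex containing $E$ accordingly, by joining the pieces of $E$ to the remaining vertices of that simplex. Give the label $j$ to $t_jw$, and fixed labels $r+1,\ldots,n$ to the corners. The complex $K$ of this triangulation does not depend on $t$. We obtain a homeomorphism $L_t\colon|K|\to Q$ that is affine on each simplex, and a triangular basis $H_t$ with $T_{H_t}=L_t^{-1}$.

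Now fix $t_j=j/(r+1)$ and $\theta=1/(3r+3)$, and define
\[
g(a)=L_t(a)+\theta\min\{a_1,a_2\}\,w\qquad(a\in|K|).
\]
Subdivide $|K|$ at the midpoint of the edge from $e_1$ to $e_2$; that is, cut each simplex containing this edge along $a_1=a_2$. The map $g$ is affine on each simplex of the subdivision. It agrees with $L_t$ at the old vertices, and it sends the new vertex to $\frac12(t_1+t_2+\theta)w$, which lies strictly between $t_1w$ and $t_2w$. So $g$ is a simplicial isomorphism onto the triangulation of $Q$ built as above from these $r+1$ points of $E$. Define $P$ by $T_P=g^{-1}$. It is a piecewise linear pseudo-triangular basis with range $|K|$, whence \textit{iii}). Since $g$ is not affine on the edge from $e_1$ to $e_2$, we have \textit{i}).

For \textit{ii}), let $a=T_P(x)$ and $b=T_P(y)$. Choose $p,q\in[0,1]$ with $a_1=p(a_1+a_2)$ and $b_1=q(b_1+b_2)$. The function $\psi(\xi)=\min\{\xi,1-\xi\}$ is $1$-Lipschitz, so it agrees at $p$ and at $q$ with an affine function $\ell$ whose slope lies in $[-1,1]$. Then
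\[
|\ell(0)|\leq\psi(p)+p\leq1,\qquad|\ell(1)|\leq\psi(p)+1-p\leq1.
\]
Hence $t'=(t_1+\theta\ell(1),\,t_2+\theta\ell(0),\,t_3,\ldots,t_r)$ is again strictly increasing, with entries in $(0,1)$. Moreover,
\[
\ell(1)a_1+\ell(0)a_2=(a_1+a_2)\ell(p)=(a_1+a_2)\psi(p)=\min\{a_1,a_2\},
\]
so $L_{t'}(a)=g(a)=x$. In the same way $L_{t'}(b)=y$. Thus $H=H_{t'}$ is as required.
\end{proof}

By \textit{ii}), any condition on $(x,T(x),y,T(y))$ that holds at all pairs of points for all triangular bases also holds for $P$. So for $n\geq2^m+2$, three is the least number of points for which a statement like Theorem II(B) is possible. By \textit{iii}), formul\ae\ in the membership degrees alone, required to hold at all tuples of points, cannot characterise triangular bases either, however long the tuples are.

\section{What happens when the axioms are almost true.}\label{s:graded}

We call $P$ \emph{$N$-Lipschitz} if $\|T(x)-T(y)\|\leq N|x-y|$ for all $x,y\in Q$. Put
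\[
\dist(P)=\inf_H\ \max_{x\in Q}\|T_P(x)-T_H(x)\|,
\]
where $H$ ranges over the triangular bases with $n$ members, zero members being allowed.

\begin{thmIV}
For each $m\geq1$ there is a constant $C>0$ with the following property. For all $n\geq1$ and $N\geq1$, every $N$-Lipschitz family $P$ of $n$ fuzzy sets on $[0,1]^m$ with $CN^2\df(P)\leq1$ satisfies
\[
\tfrac14\df(P)\ \leq\ \dist(P)\ \leq\ CN^2\df(P).
\]
\end{thmIV}

A family with positive defect need not be separating, Ruspini, or of bounded overlap, so Theorem I does not apply to it. We use the Brouwer degree instead \cite[\S\S3--4]{deimling}. Let $\Omega\subseteq\R^m$ be open and bounded, let $F\colon\overline\Omega\to\R^m$ be continuous, and let $a\notin F(\partial\Omega)$. The integer $\deg(F,\Omega,a)$ is locally constant in $a$, and is unchanged by homotopies that avoid $a$ on $\partial\Omega$. It is also unchanged if $\Omega$ is replaced by an open subset containing $F^{-1}(a)$. If it is non-zero, then $a\in F(\Omega)$. By \emph{Borsuk's theorem}, $\deg(F,\Omega,0)$ is odd if $F$ is an odd map, $0\notin F(\partial\Omega)$, and $\Omega$ is symmetric and contains $0$.

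We also need a way of discarding small entries. For $a\in[0,1]^n$, let $a_{(k)}$ be its $k$th largest entry, with $a_{(k)}=0$ if $k>n$. Let $b$ have entries $b_i=(a_i-a_{(k+1)})^+$, and put $\pi_k(a)=b/\|b\|$ when $b\neq0$. The map $\pi_k$ is continuous on its domain. Its values have norm $1$ and at most $k$ non-zero entries.

\begin{lem}\label{l:trunc}
Suppose that $1-\theta\leq\|a\|\leq1+\theta$, that the entries of $a$ other than the $k$ largest have sum at most $\theta$, and that $(k+2)\theta<1$. Then $\pi_k(a)$ is defined, and $\|\pi_k(a)-a\|\leq(2k+3)\theta$.
\end{lem}
\begin{proof}
Since $a_{(k+1)}\leq\theta$, we have $\|a-b\|\leq(k+1)\theta$. So $\|b\|$ differs from $1$ by at most $(k+2)\theta$. Hence $b\neq0$ and $\|\pi_k(a)-b\|\leq(k+2)\theta$.
\end{proof}

\begin{proof}[Proof of Theorem IV]
A triangular basis $H$ satisfies (T1)--(T4) with $\varepsilon=0$. If $\|T_P-T_H\|\leq\delta$ on $Q$, then $P$ satisfies them with $\varepsilon=4\delta$. Since $\df(P)\leq1$ in any case, this proves the left-hand inequality.

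For the right-hand one, put $\varepsilon=\df(P)$. By Theorem II we may assume $\varepsilon>0$. All constants implied by $O(\cdot)$ below depend on $m$ only. We shall assume, finitely many times, that $N^2\varepsilon$ is smaller than a positive constant depending on $m$ only. The aim is to find a triangular basis within $O(N^2\varepsilon)$ of $P$.

\medskip\noindent\emph{Step 1: making the overlap exact.}
Let $F=\pi_{m+1}\circ T$. By (T1), (T2) and Lemma \ref{l:trunc} with $\theta=2\varepsilon$, the map $F$ is defined and continuous on $Q$, and
\[
\|F(x)-T(x)\|\leq\gamma,\qquad\text{where }\gamma=(4m+10)\varepsilon.
\]
Put $\eta=9\gamma$. For all $x,y,z\in Q$ and $u\in\U$ we have
\begin{gather}
\|F(x)-F(y)\|\leq N|x-y|+\eta,\label{eq:lip}\\
|x+y-2z|\leq2\|F(x)+F(y)-2F(z)\|+\eta,\label{eq:mid}\\
F(x)\leq2F(z)\ \text{ implies }\ u(x)\leq2u(z)+\eta.\label{eq:bd}
\end{gather}
Here (\ref{eq:lip}) is clear, and (\ref{eq:bd}) follows from (T4), since $3\gamma+\varepsilon\leq\eta$. For (\ref{eq:mid}), choose $u$ so that $p=u(x)+u(y)-2u(z)$ equals $|x+y-2z|$. As $0\leq p\leq2$, we have $p\leq2\min\{1,p\}$. Now use (T3) and $8\gamma+2\varepsilon\leq\eta$. Putting $y=x$ in (\ref{eq:mid}) gives
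\begin{equation}\label{eq:sep}
|x-z|\leq2\|F(x)-F(z)\|+\eta/2.
\end{equation}
Set $t=4N\eta$, so that $Nt=O(N^2\varepsilon)$. The \emph{depth} $d(x)$ of $x\in Q$ is the $(m+1)$st largest entry of $F(x)$. Call a set $\sigma$ of $m+1$ indices \emph{occupied} if $\sigma=\supp F(z)$ for some $z$ with $d(z)>2t$.

\medskip\noindent\emph{Step 2: every point of $Q$ is within $O(t)$ of a point of depth greater than $2t$.}
Let $B\subseteq Q$ be a cube of side $\rho$, parallel to the axes, on which $d\leq2t$. By Lemma \ref{l:trunc} with $k=m$ and $\theta=2t$, the continuous map $\pi_m\circ F$ is defined on $B$ and lies within $(4m+6)t$ of $F$ there. It takes values in a polyhedron of dimension less than $m$. By Lemma \ref{l:lebesgue} it identifies two points at distance $\rho$. So (\ref{eq:sep}) gives
\[
\rho\leq4(4m+6)t+\eta/2<(16m+25)t.
\]
Every point of $Q$ lies in a cube of side $(16m+25)t$ inside $Q$, and the claim follows. In particular, occupied sets exist. Let $K$ be the complex of their non-empty subsets.

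\medskip\noindent\emph{Step 3: if $d(z)>t$, then $u(z)>\eta$ for all $u\in\U$.}
Suppose that $u(z)\leq\eta$. As $4\eta\leq1$, there is $x\in Q$ with $|x-z|=3\eta$ and $u(x)=u(z)+3\eta$. By (\ref{eq:lip}), $\|F(x)-F(z)\|\leq t<d(z)$. So the $m+1$ entries of $F(x)$ indexed by $\supp F(z)$ are positive and at most twice those of $F(z)$, and the other entries must vanish. Now (\ref{eq:bd}) gives $u(z)\geq2\eta$, a contradiction.

\medskip\noindent\emph{Step 4: if $\sigma$ is occupied, then the range of $F$ contains}
\[
\Delta_\sigma^t=\{a\in\Delta_\sigma\mid a_i>t\text{ for all }i\in\sigma\}.
\]
Let $\Omega=\{x\in Q\mid F(x)_i>t\text{ for all }i\in\sigma\}$. By Step 3 this set misses $\partial Q$, so it is open in $\R^m$. The map $F$ sends $\overline\Omega$ into $\Delta_\sigma$, and sends $\partial\Omega$ outside $\Delta_\sigma^t$. Identify the affine hull of $\Delta_\sigma$ with $\R^m$. Then $\deg(F,\Omega,a)$ is constant as $a$ ranges over the convex set $\Delta^t_\sigma$, and it suffices to show that it is non-zero at one point.

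We adapt the usual derivation of invariance of domain from Borsuk's theorem. Choose $z$ with $\supp F(z)=\sigma$ and $d(z)>2t$, and let $B=\{x\in\R^m\mid|x-z|<\eta\}$. By Step 3 and (\ref{eq:lip}) we have $\overline B\subseteq\Omega$. By (\ref{eq:sep}), all solutions of $F(x)=F(z)$ lie in $B$. Hence $\deg(F,\Omega,F(z))=\deg(F,B,F(z))$. Consider the homotopy
\[
G_\lambda(w)=F(z+w)-F(z-\lambda w)\qquad(|w|\leq\eta,\ 0\leq\lambda\leq1).
\]
If $|w|=\eta$, the two arguments of $F$ are at least $\eta$ apart, so $G_\lambda(w)\neq0$ by (\ref{eq:sep}). The map $G_1$ is odd, and $G_0(w)=F(z+w)-F(z)$. Therefore $\deg(F,B,F(z))$ is odd.

\medskip\noindent\emph{Step 5: an approximate inverse.}
Each $a\in|K|$ lies in $\Delta_\sigma$ for some occupied $\sigma$. Moving $a$ a fraction $2(m+1)t$ of the way to the barycentre of $\Delta_\sigma$ brings it into $\Delta^t_\sigma$. By Step 4 we can thus choose $s(a)\in Q$ with
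\begin{equation}\label{eq:inverse}
\|F(s(a))-a\|=O(t).
\end{equation}
No continuity of $s$ is required. By (\ref{eq:mid}) and (\ref{eq:inverse}), $s$ satisfies the hypothesis of Lemma \ref{l:jensen} with $\theta=O(t)$. So the map $L_0\colon|K|\to Q$ given by $L_0(a)=\sum_{i\in\supp a}a_is(e_i)$ satisfies
\begin{equation}\label{eq:L0}
|L_0(a)-s(a)|=O(t).
\end{equation}
Given $x\in Q$, use Step 2 to choose $z$ with $|x-z|=O(t)$ and $d(z)>2t$, and put $a_x=F(z)\in|K|$. By (\ref{eq:sep}) and (\ref{eq:inverse}), $|z-s(a_x)|=O(t)$. Using (\ref{eq:lip}) as well, we get
\begin{equation}\label{eq:dense}
|x-s(a_x)|=O(t),\qquad\|F(x)-a_x\|=O(Nt).
\end{equation}

\medskip\noindent\emph{Step 6: injectivity.}
Let $L\colon|K|\to Q$ be any map of the form $L(a)=\sum_ia_iv_i$ with $|L(a)-s(a)|=O(t)$. We claim that
\begin{equation}\label{eq:colip}
\|a-b\|\leq2N|L(a)-L(b)|\qquad(a,b\in|K|).
\end{equation}
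If $a$ and $b$ have disjoint supports, then (\ref{eq:inverse}) and (\ref{eq:lip}) give
\[
2=\|a-b\|\leq N|s(a)-s(b)|+O(t)\leq N|L(a)-L(b)|+O(Nt).
\]
As $Nt$ is small, $|L(a)-L(b)|\geq1/N$, which is (\ref{eq:colip}) in this case. For arbitrary $a\neq b$, put $\lambda=\|a-b\|/2$, $a'=(a-b)^+/\lambda$ and $b'=(b-a)^+/\lambda$. These two vectors have norm $1$, and their supports are disjoint subsets of $\supp a$ and $\supp b$ respectively. So $a',b'\in|K|$. Since $a-b=\lambda(a'-b')$, we obtain $|L(a)-L(b)|=\lambda|L(a')-L(b')|\geq\lambda/N$, as claimed. We shall use (\ref{eq:colip}) for $L_0$ and for one other map.

\medskip\noindent\emph{Step 7: moving vertices to the boundary.}
By (\ref{eq:L0}) and (\ref{eq:dense}), there is a positive $r=O(t)$ such that every point of $Q$ is at distance less than $r$ from $L_0(|K|)$. Call $\tau\in K$ \emph{free} if it has $m$ elements and lies in exactly one occupied set $\sigma$. For such a $\tau$, let $b$ be the barycentre of $\Delta_\tau$, and let $p=L_0(b)$. We claim that $u(p)<r$ for some $u\in\U$.

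Otherwise the closed ball of radius $r$ about $p$ lies in $Q$. By Step 6, $L_0(\Delta_\sigma)$ is an $m$-simplex with $p$ on its boundary. So there is a linear functional $\ell$, of operator norm $1$, with $\ell(y-p)\leq0$ for all $y\in L_0(\Delta_\sigma)$. Choose $q$ in the ball with $\ell(q-p)=r$, and then $a\in|K|$ with $|L_0(a)-q|<r$. Then $\ell(L_0(a)-p)>0$, so $a\notin\Delta_\sigma$. On the other hand, (\ref{eq:colip}) gives $\|a-b\|<4Nr<1/m$, so $\tau\subseteq\supp a$. As $\supp a$ lies in an occupied set and $\tau$ is free, $a\in\Delta_\sigma$. This contradiction proves the claim.

Since $u(p)$ is the mean of the $m$ non-negative numbers $u(s(e_i))$, $i\in\tau$, each of them is less than $mr$. We may assume that $mr<1/2$. For every $i$ with $\{i\}\in K$, obtain $v_i$ from $s(e_i)$ by changing each coordinate below $mr$ to $0$, and each coordinate above $1-mr$ to $1$. Put $L(a)=\sum_ia_iv_i$. Then $|L(a)-s(a)|=O(t)$, so $L$ satisfies (\ref{eq:colip}) and is injective. Moreover, $L(\Delta_\tau)\subseteq\partial Q$ for every free $\tau$.

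\medskip\noindent\emph{Step 8: $L$ maps $|K|$ onto $Q$.}
Otherwise the closed set $L(|K|)$ misses an interior point $q$ of $Q$. The lines joining $q$ to the images of the simplices of dimension at most $m-2$ lie in finitely many hyperplanes. So there is a point $q'$, interior to the image of an $m$-simplex, such that the segment from $q$ to $q'$ misses all those images. This segment lies in the interior of $Q$. Let $p$ be its first point in $L(|K|)$. Then $p$ is not an interior point of $L(|K|)$, so $p\in L(\Delta_\tau^\circ)$ for some $\tau\in K$ with $m$ elements. As $p\notin\partial Q$, the set $\tau$ is not free, and so it lies in two occupied sets. Because $L$ is injective, the two corresponding $m$-simplices lie on opposite sides of their common facet $L(\Delta_\tau)$. Hence $p$ is interior to $L(|K|)$, a contradiction.

\medskip
By Steps 7 and 8, there is a triangular basis $H$ with $T_H=L^{-1}$. For $x\in Q$, (\ref{eq:colip}) and (\ref{eq:dense}) give
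\[
\|T_H(x)-a_x\|\leq2N|x-L(a_x)|=O(Nt),
\]
while $\|T_P(x)-a_x\|\leq\gamma+\|F(x)-a_x\|=O(Nt)$. Since $Nt=O(N^2\varepsilon)$, the theorem follows.
\end{proof}

\begin{rem}\label{r:N}
The left-hand inequality shows that the first power of the defect is the right one. A factor growing at least linearly in $N$ is also necessary, already for $m=1$ and $n=3$. Let $H$ have nodes $0,h,1$, where $0<h\leq\frac12$, and let $0<\theta\leq\frac14$. Let $\phi$ fix $0$ and every point of $[h,1]$, send $h/2$ to $h/2-\theta h$, and be affine on $[0,h/2]$ and on $[h/2,h]$. Define $P$ by $T_P=T_H\circ\phi$. Then $P$ is $N$-Lipschitz with $N=3/h$. Since $\phi$ moves no point by more than $\theta h$, Lemma \ref{l:meaning} gives $\df(P)\leq4\theta h$.

The values of $f_1$ at $0,h/2,h$ are $1,\frac12+\theta,0$. In a triangular basis within $\delta<1$ of $P$, the first member is positive at $0$. It is therefore the hat at $0$, which is convex. So $\frac12+\theta-\delta\leq\frac12(1+\delta)$, that is, $\delta\geq2\theta/3$. Hence $\dist(P)\geq N\df(P)/18$.
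\end{rem}

\section{Epilogue.}\label{s:further}

Apart from \cite{source}, the work closest to ours is algebraic. Abstract Schauder bases of lattice-ordered Abelian groups were characterised by Manara, Marra and Mundici \cite{tams} through maximal spectra, and by Marra \cite{tams2} within the language of lattice-ordered groups. Bases of MV-algebras are treated in \cite{mundici}. Cabrer and Mundici \cite{cm} show that finitely generated separating subalgebras of the algebra of McNaughton functions on a cube are generated by suitably weighted hats of rational triangulations. The characterisations of abstract bases are invariant under isomorphism of the algebra that $P$ generates, so they cannot tell $P$ from its reparametrisations. In \cite{cm} the functions are piecewise linear from the start. In Theorem II(B), piecewise linearity is a conclusion about arbitrary continuous functions.

Identity (\ref{eq:precision}) is known as \emph{linear precision} in the theory of generalised barycentric coordinates \cite{floater}. The axioms $\alpha_u$ and $\beta_u$ are consequences of it in which the unknown vertices $v_i$ no longer appear. This is what allows finitely many formul\ae, with neither products nor real constants, to describe all triangulations at once.

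Two quantitative questions remain open. Theorem IV and Remark \ref{r:N} place the best exponent of $N$, valid for all $m$, between $1$ and $2$, and we do not know its value. Also, Theorem III covers $n\geq2^m+2$, while triangular bases exist as soon as $n\geq2^m$. We have not determined how many points are needed for $n=2^m$ and $n=2^m+1$.

\end{document}
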